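\documentclass{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vect{x}}
\newcommand{\y}{\vect{y}}
\newcommand{\noise}{\vect{\epsilon}}
\newcommand{\G}{\vect{G}}
\newcommand{\K}{\vect{K}}
\newcommand{\Id}{\vect{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MSE}{\textup{MSE}}
\newcommand{\MMSE}{\textup{MMSE}}
\newcommand{\TV}{d_{\textup{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Self-calibrated SURE: learning to denoise compressible signals
under iid noise of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised denoisers such as Noise2Self and UNSURE cope with unknown noise by constraining the estimator, and therefore fall short of supervised learning even with unlimited data. We show that no constraint is needed when the signals are compressible. We consider bounded signals with $n$ pixels and additive, centered, iid noise whose density is unknown, apart from bounds on its variance and its variation. If every signal can be encoded at a fixed rate below one bit per pixel with error polynomially small in $\delta$, then noisy data alone yield a loss that matches the supervised risk to within $\delta$, up to a constant, for all bounded denoisers at once. At one bit per pixel this is impossible. For signal sets with the covering numbers of a $k$-dimensional set, the minimax excess error with unlimited data is $\exp(-\Theta(n/k))$, whereas it is at least of order $k/n$ for cross-validation and $(k/n)^2$ for UNSURE. We also determine, up to a constant factor in the exponent, the number of samples needed for every excess error between $e^{-cn/k}$ and $k/n$. The results are information-theoretic, and the constants are large.
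\end{abstract}

\section{Introduction}

When the noise distribution is known, Stein's Unbiased Risk Estimate (SURE) turns noisy images into a substitute for the supervised loss \citep{stein}. When it is not known, the usual remedy is to restrict the denoiser until the unknown terms of the risk cancel. Cross-validation methods hide each pixel from its own estimate \citep{batson,krull}. The UNSURE method of \citet{unsure} treats Gaussian noise of unknown level, and only asks for zero expected divergence. Its authors organize these methods along a trade-off in which weaker assumptions on the noise are paid for with less expressive estimators.

This leaves open whether the trade-off belongs to the learning problem or to these particular losses. Some price is unavoidable, as a signal with independent pixels can be mistaken for noise. However, the signals of interest have a dimension $k$ much smaller than the number of pixels $n$. In that regime UNSURE loses about $(k/n)^2$ against supervised learning, for ignoring a single parameter. One would expect to lose more for ignoring the whole distribution.

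We show that an exponentially smaller loss is possible. The reason is that low-dimensional signals make certain moment matrices nearly singular, so that removing slightly too much noise from these matrices produces a negative eigenvalue. This test reveals the noise one frequency at a time, and gives exactly the information that a SURE-type loss needs.

For signals in $[0,1]^n$ and additive, centered, iid noise with bounded variance and a density of bounded variation, we prove three results:
\begin{enumerate}
\item A nearly unbiased risk estimate, valid for all denoisers with values in $[0,1]^n$, can be learned from noisy data whenever the signals are accurately compressible at a rate below one bit per pixel. This threshold is sharp.
\item For $k$-dimensional signal sets, in the sense of covering numbers, the unavoidable price of not knowing the noise is $\exp(-\Theta(n/k))$.
\item For $e^{-cn/k}\le\delta\le k/n$, the number $N$ of noisy images needed to come within $\delta$ of the optimal denoiser satisfies
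$$
\log N\asymp \frac{k\log^2(1/\delta)}{\log\big(n/(k\log(1/\delta))\big)},
$$
uniformly in $n$, $k\le n/2$ and $\delta$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Risk Estimates for Known Noise}
Stein's identity has been extended to exponential families \citep{hudson}, infinitely divisible noise \citep{averkamp} and general additive noise \citep{raphan}. In the additive case, the correction term is a convolution determined by the logarithmic derivative of the characteristic function of the noise. Our loss is a regularized form of this known identity. The new part is that its kernel is learned from the noisy data.

\paragraph{Unknown Noise}
Besides cross-validation and UNSURE, \citet{l2r} train denoisers without a noise model by learning a recorruption mechanism; see \citet{survey} for a survey of the area. \citet{kadkhodaie} and \citet{shen} study the estimation of a Gaussian noise level from one sample of a low-dimensional signal. We are not aware of an earlier minimax analysis of denoising such signals under an unknown noise distribution.

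\paragraph{Blind Deconvolution of Distributions}
The closest result is due to \citet{gassiat}, who identify a light-tailed signal distribution under arbitrary noise with two independent blocks, provided that the corresponding signal blocks satisfy a dependence condition. \citet{capitao} use this to estimate the support of the signal. These works obtain logarithmic rates in a fixed ambient dimension. Their dependence condition does not follow from our assumptions, under which exact identification can fail, and our bounds are uniform in the dimension. For binary strings, \citet{lovett} recover sparse distributions under unknown flip probabilities with quasi-polynomial complexity, following the population recovery work of \citet{wigderson}.

\paragraph{Positivity Tests and Polynomial Methods}
Estimating a noise level by deconvolving until the result stops being a valid distribution is a classical idea \citep{pisarenko,lindsay,butucea}. We apply it to each frequency separately, using many pixels jointly. The analysis uses an auxiliary polynomial with zeros of high order, as in the method of multiplicities \citep{dvir}. Maurey's sampling argument, Le Cam's two-point method and small sample spaces with limited independence are the other standard tools.

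\section{Risk Estimates and Unknown Noise}

We observe $N$ independent copies of
$$
\y=\x+\noise,\qquad \x\sim p_{\x},\quad \x\in[0,1]^n,
$$
where the entries of $\noise$ are iid with density $q$ and independent of $\x$. We fix $B\ge2$ and assume only that $q$ belongs to the class $\mathcal Q_B$ of densities with
$$
\int u\,q(u)\,du=0,\qquad \int u^2q(u)\,du\le B,\qquad
\|q(\cdot-h)-q\|_1\le B|h|\quad\text{for all }h\in\R.
$$
The last condition says that the variation of $q$ is at most $B$. For suitable $B$, the class contains Gaussian, uniform, Laplace, skewed, multimodal and heavy-tailed distributions. Characteristic functions are allowed to vanish.

The risk of a denoiser is $\MSE(f)=\frac1n\E\|f(\y)-\x\|^2$. Its minimum, denoted $\MMSE$, is attained by $\E\{\x|\y\}$, and we call $\MSE(f)-\MMSE$ the \emph{excess error}. Since clipping can only reduce the risk, it is enough to consider measurable maps $f:\R^n\to[0,1]^n$. With $\sigma^2=\frac1n\E\|\noise\|^2$, expanding the square gives
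\begin{equation}\label{eq:expand}
\MSE(f)+\sigma^2=\frac1n\E\|f(\y)-\y\|^2+\frac2n\sum_{i=1}^n\E\,\epsilon_if_i(\y).
\end{equation}
Cross-validation, and UNSURE in the Gaussian case, constrain $f$ so that the last term vanishes. We estimate this term instead. Given a kernel $\lambda\in L^2(\R)$ and a cutoff $V>0$, define
\begin{equation}\label{eq:loss}
\mathcal L_\lambda(\y,f)=\frac1n\|f(\y)-\y\|^2
+\frac2n\sum_{i=1}^n\int_{-V}^{V}f_i(v,\y_{-i})\,\lambda(v-y_i)\,dv,
\end{equation}
where $(v,\y_{-i})$ is $\y$ with its $i$th entry replaced by $v$. This loss is nearly unbiased if $\lambda*q$ is close to $g(u):=u\,q(u)$. We write
$$
\varphi(s)=\int e^{\ii su}q(u)\,du,\qquad
\psi(s)=\int e^{\ii su}g(u)\,du=-\ii\varphi'(s),
$$
so that the ideal kernel has Fourier transform $\psi/\varphi$. For Gaussian noise this ratio is $\ii\sigma^2s$, which gives the divergence term of SURE.

\section{Self-Calibrated SURE}

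We say that $p_{\x}$ is \emph{$(H,d)$-compressible} if its support is covered by at most $2^H$ closed Euclidean balls of radius $d\sqrt n$. In other words, every signal can be encoded with $H$ bits and root mean squared error at most $d$. The code is not known to the learner. Logarithms are natural unless a base is shown.

\begin{theorem}\label{thm:sure}
Fix $B\ge2$ and $0<R<1$. There is a constant $C=C(B,R)$ with the following property. Let $1\le H\le Rn$, $0<\delta\le\min\{H/n,1/2\}$ and
$$
\log N\ \ge\ C\left\lceil\frac{H}{\log(en/H)}\right\rceil\log\frac1\delta .
$$
If $p_{\x}$ is $(H,\delta^C)$-compressible and $q\in\mathcal Q_B$, then with probability at least $1-\delta$ the kernel and cutoff computed from the data in Section~\ref{sec:method} satisfy
\begin{equation}\label{eq:unbiased}
\sup_{f:\R^n\to[0,1]^n}\big|\,\E_{\y}\mathcal L_\lambda(\y,f)-\sigma^2-\MSE(f)\big|\le\delta .
\end{equation}
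The same holds if, given $\x$, the $\epsilon_i$ are independent and centered, have variance at most $B$, and have laws within total variation distance $\delta^C$ of one fixed $q\in\mathcal Q_B$.
\end{theorem}

Thus, over any class of such denoisers, a minimizer of the expected loss is within $2\delta$ of the best supervised choice.

We now turn to optimality. For an integer $k$, let $\mathcal P_k$ be the set of distributions on $[0,1]^n$ whose support is covered by at most $d^{-k}$ balls of radius $d\sqrt n$ for every $0<d\le1/2$. This is a quantitative bound on the box-counting dimension. Define
$$
\mathcal E_N=\inf_{\hat f}\ \sup_{p_{\x}\in\mathcal P_k,\ q\in\mathcal Q_B}\big(\E\,\MSE(\hat f)-\MMSE\big),
\qquad N(\delta)=\min\{N:\mathcal E_N\le\delta\},
$$
where $\hat f$ is any denoiser learned from $N$ noisy images, and the expectation is over these images.

\begin{theorem}\label{thm:minimax}
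Fix $B\ge2$. There are constants $c,C>0$, depending only on $B$, such that the following holds for all integers $1\le k\le n/2$.
\begin{enumerate}[label=(\roman*)]
\item With unlimited data,
$$16^{-1-n/k}\ \le\ \inf_N\mathcal E_N\ \le\ e^{-cn/k}.$$
\item For $e^{-cn/k}\le\delta\le k/n$ and $\ell=\log(1/\delta)$,
$$
c\,\frac{k\ell^2}{\log(n/(k\ell))}\ \le\ \log N(\delta)\ \le\ C\,\frac{k\ell^2}{\log(n/(k\ell))}.
$$
\item Let $N_0(\delta)$ be the corresponding sample size when the learner is given $q$, the clean training images, or both. In the same range of $\delta$,
$$
c\,k\log(n/k)\ \le\ \log N_0(\delta)\ \le\ C\big(k\log(n/k)+\ell\big).
$$
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. The upper bound in (ii) is attained by minimizing the empirical version of \eqref{eq:loss} over a finite class of denoisers. The theorem describes three regimes:
\begin{enumerate}
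\item If $\delta=(k/n)^a$ for a fixed $a\ge1$ and $n/k$ is large, then $N(\delta)$ and $N_0(\delta)$ are both $(n/k)^{\Theta(k)}$. Every fixed power of $k/n$ is reached with a dataset that is only polynomially larger than in supervised learning.
\item For smaller $\delta$, the cost of not knowing the noise is no longer polynomial. At $\delta=e^{-cn/k}$ we have $\log N(\delta)\asymp n^2/k$, while $\log N_0(\delta)=O(k\log(n/k)+n/k)$.
\item Below $16^{-1-n/k}$, no amount of data is enough.
\end{enumerate}

For comparison, take standard Gaussian noise and a signal whose first $k$ pixels are independent and uniform on $\{0,\frac12\}$, the others being equal to $1$. This distribution is in $\mathcal P_k$ and has $\MMSE\asymp k/n$. Cross-validation returns $\frac14$ on the first $k$ pixels, so its excess error is of order $k/n$. By Proposition~2 of \citet{unsure}, the excess error of UNSURE is $\MMSE^2/(1-\MMSE)\asymp(k/n)^2$. Both errors persist with infinitely many samples.

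\subsection{Beyond the Assumptions}

Let $\x_0=(\frac12,\dots,\frac12)$, and let $q_\alpha=\frac12\mathcal N(-\alpha,1)+\frac12\mathcal N(\alpha,1)$. For $0\le\alpha\le\frac12$ we have $q_\alpha\in\mathcal Q_B$.

\begin{proposition}\label{prop:sharp}
The following holds for every learner and every $N$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\alpha\le\frac12$. The expected excess error is at least $\alpha^4/16$ in one of these two models: $\x$ uniform on $\x_0+\{\pm\alpha\}^n$ with noise $q_0$, or $\x=\x_0$ with noise $q_\alpha$.
\item If the noise density, still in $\mathcal Q_B$, may depend arbitrarily on the position of the pixel, or on its clean value, then the worst-case expected excess error over $\mathcal P_k$ is at least $k/(1088n)$.
\end{enumerate}
\end{proposition}

Both signal distributions in (i) are $(n,0)$-compressible, so the error cannot be made small at one bit per pixel, even with a lossless code. Both are also $(1,\alpha)$-compressible, so the distortion in Theorem~\ref{thm:sure} has to be polynomially small in $\delta$. Part (ii) shows that the exponential gain comes from the pixels sharing one noise distribution. Independence alone does not give it.

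\section{Method}\label{sec:method}

Let $\theta=1/\lceil C_0/\delta\rceil$, where $C_0=C_0(B,R)$ is a large constant, and set
$$
V=\theta^{-1},\qquad \Omega=\theta^{-2},\qquad \beta=\theta^{10},\qquad
\tau=\theta^{92},\qquad t=\theta^{115}.
$$
We have not optimized these exponents. Set $L=n$ if $H\ge n/500$, and $L=2\lceil2H/\log_2(n/H)\rceil$ otherwise. Our matrices are indexed by the subsets $A\subset\{1,\dots,n\}$ with $|A|\le L$, whose number is $D=\binom{n}{\le L}$. Let $\K_r$ be the matrix with entries $r^{|A\triangle A'|}$, and let $\circ$ denote the entrywise product.

\paragraph{Moment matrices}
For $a\in\{0,\tau\}$ and each frequency $s\in\{0,\tau,2\tau,\dots,\Omega\}$, let $\hat{\G}(a,s)$ be the empirical version of
\begin{equation}\label{eq:G}
G_{A,A'}(a,s)=\E\Big[\prod_{i=1}^n\big(1+\sin(ay_i)\big)\,
\exp\Big(\ii s\sum_{i\in A}y_i-\ii s\sum_{i\in A'}y_i\Big)\Big].
\end{equation}
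When $a=0$, the noise acts on this matrix as an entrywise product with $\K_{|\varphi(s)|}$, up to a unitary conjugation. When $a=\tau$, the nonnegative weight changes $\varphi$ into approximately $\varphi+\tau\psi$. This gives access to the asymmetry of the noise.

\paragraph{Positivity test}
We estimate $\chi(a,s):=|\varphi(s)+a\psi(s)|$ by the strongest attenuation that can be undone without losing positivity:
\begin{equation}\label{eq:test}
\hat\chi(a,s)=\min\big\{r\in\{t,2t,\dots,1\}:\ \hat{\G}(a,s)\circ\K_{1/r}+\kappa\Id\succeq0\big\},
\qquad \kappa=\frac{e^{-L}t^L}{4D^2}.
\end{equation}
The value $r=1$ always passes, because $\hat{\G}\succeq0$. Like the multiplier of UNSURE, this rule attributes as much as it can to the noise.

\paragraph{Kernel}
For $s\in[s',s'+\tau)$, where $s'<\Omega$ is a grid frequency, put $\hat\Psi(s)=\hat\chi(0,s')^2$ and
$$
\hat\Gamma(s)=\frac{\hat\chi(\tau,s')^2-\hat\chi(0,s')^2}{2\tau}
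-\ii\,\frac{\hat\chi(0,s'+\tau)^2-\hat\chi(0,s')^2}{2\tau}.
$$
These estimate $|\varphi|^2$ and $\psi\bar\varphi$. The kernel used in \eqref{eq:loss} is
\begin{equation}\label{eq:kernel}
\lambda(u)=\frac1\pi\,\mathrm{Re}\int_0^\Omega\Big(1-\frac s\Omega\Big)
\frac{\hat\Gamma(s)}{\hat\Psi(s)+\beta}\,e^{-\ii su}\,ds.
\end{equation}
The calibration does not involve a denoiser or a codebook. At the sample size of Theorem~\ref{thm:sure}, it takes a number of operations polynomial in $N$.

\section{Limitations}

The sample sizes are exponential in $k$. Theorem~\ref{thm:minimax} shows that this is unavoidable over $\mathcal P_k$, even with supervision, but our constants are also too large for practical use, and we report no experiments. The constants in the exponents are not determined, and the search over denoisers in Theorem~\ref{thm:minimax} is not efficient. Compressibility is required for every signal in the support, and not merely on average. Spatially correlated noise is not treated.

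\section{Conclusion}

For bounded low-dimensional signals and iid noise in $\mathcal Q_B$, almost all of the gap between constrained self-supervised losses and supervised learning can be removed. A one-dimensional kernel, calibrated on the noisy images, replaces the noise model and leaves the denoiser unconstrained. What remains of the trade-off is a cost in samples and an error that is exponentially small in $n/k$.

\appendix
\section{Proofs}\label{app:proofs}

Constants $C$ depend only on $B$ and $R$, and may change from line to line. We write $\vect w^A=\prod_{i\in A}w_i$ and $\partial_A=\prod_{i\in A}\partial/\partial w_i$. We often use $(n/l)^l\le\binom n{\le l}\le(en/l)^l$ for $1\le l\le n$.

\subsection{The positivity test}

\begin{lemma}\label{lem:degree}
Let $1\le H\le Rn$. The degree $L$ of Section~\ref{sec:method} satisfies $L\le n$, $n/L\le(n/H)^2$ and $L\le C\lceil H/\log(en/H)\rceil$. Moreover, there is an integer $j$ with $L/C\le j\le L$ and
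\begin{equation}\label{eq:count}
\binom n{\le L}>2^H\binom n{\le j-1}.
\end{equation}
\end{lemma}

\begin{proof}
If $H\ge n/500$, then $L=n$ and the three bounds are immediate. Choose $\gamma\in(0,\frac12)$ with binary entropy $h_2(\gamma)<1-R$, and let $j=\lceil\gamma n\rceil$. Then $\binom n{\le j-1}\le2^{nh_2(\gamma)}$, which gives \eqref{eq:count}.

Otherwise $\rho=n/H>500$. Take $j=L/2=\lceil2H/\log_2\rho\rceil\le2H$. The bounds on $L$ follow from this expression, and
$$
\binom n{\le2j}\Big/\binom n{\le j}\ \ge\ \Big(\frac n{4ej}\Big)^j
\ \ge\ \Big(\frac{\rho}{8e}\Big)^j\ >\ \rho^{j/2}\ \ge\ 2^H.\qedhere
$$
\end{proof}

The next lemma is the main step. It locates the point where positivity is lost.

\begin{lemma}\label{lem:test}
Let $\x$ have an $(H,d)$-compressible law, and let $1\le j\le L$ satisfy \eqref{eq:count}. Let $s\in\R$, $z_0\in\mathbb C$, $\nu>0$ and $0<t<1$. Suppose that $\vect z=\vect z(\x)\in\mathbb C^n$ satisfies $|z_i-z_0e^{\ii sx_i}|\le\nu$ for all $i$. Define
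$$
G^0_{A,A'}=\E\,\vect z^{A\setminus A'}\,\bar{\vect z}^{A'\setminus A},\qquad
r_0=|z_0|+\nu,\qquad \nu_1=2\nu/r_0,\qquad \mu=t^L/D^2.
$$
\begin{enumerate}[label=(\alph*)]
\item If $r\ge r_0$, then $\G^0\circ\K_{1/r}\succeq0$.
\item If $0<r\le(1-t)r_0$ and
\begin{equation}\label{eq:small}
\frac{15\nu_1}{t}+8\sqrt{\frac{n}{Lt}}\,\big(|s|d+\nu_1\big)\le\frac jL,
\end{equation}
then $\G^0\circ\K_{1/r}+\frac\mu2\Id$ is not positive semidefinite.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r\ge r_0$, then $|z_i/r|\le1$. Given $\x$, draw independent complex variables $\omega_i$ of modulus one with means $z_i/r$. The matrix $\G^0\circ\K_{1/r}$ has entries $\E\,\vect\omega^A\bar{\vect\omega}^{A'}$. It is a Gram matrix, which proves (a).

For (b), let $\vect\omega$ be this random vector at the value $r_0$, and let $\vect m=\vect z/r_0$ be its conditional mean. Writing $z_0=|z_0|e^{\ii\phi}$, we have
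\begin{equation}\label{eq:m}
|m_i-e^{\ii(\phi+sx_i)}|\le\nu_1,\qquad
\E\{|\omega_i-m_i|^2\,|\,\x\}=1-|m_i|^2\le2\nu_1.
\end{equation}
For a multilinear polynomial $P(\vect w)=\sum_{|A|\le L}b_A\vect w^A$, put
$$
Q_0(P)=\E|P(\vect\omega)|^2,\qquad Q(P)=Q_0(P)+\tfrac\mu2\|\vect b\|^2.
$$
Assume for contradiction that $\vect M=\G^0\circ\K_{1/r}+\frac\mu2\Id\succeq0$. We show that this bounds the derivatives of every polynomial in terms of its values, and then construct a polynomial that violates the bound.

\emph{Step 1: polynomials of biased signs.}
Let $\gamma=r/r_0\le1-t$, and let $\xi_i$ be iid signs with mean $\gamma$. Their variance is $1-\gamma^2\ge t$, and $\E\,\vect\xi^A\vect\xi^{A'}=\gamma^{|A\triangle A'|}$. Expand a multilinear polynomial of degree at most $L$ as
$$
F(\vect\xi)=\sum_Af_A\vect\xi^A=\sum_T\tilde f_T(\vect\xi-\gamma\vect1)^T.
$$
The second basis is orthogonal, so $\E|F|^2=\sum_T|\tilde f_T|^2(1-\gamma^2)^{|T|}$. The $D\times D$ matrix mapping $(\tilde f_T)$ to $(f_A)$ has entries of modulus at most one, and hence norm at most $D$. Using this, and differentiating the second expansion, we get
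\begin{equation}\label{eq:signs}
\E|F|^2\ge\mu\sum_A|f_A|^2,\qquad
\sum_{|S|=l}\E|\partial_SF|^2\le\binom Ll t^{-l}\,\E|F|^2.
\end{equation}

\emph{Step 2: transfer to $Q_0$.}
The matrix of $Q$ is $\G^0\circ\K_{1/r_0}+\frac\mu2\Id=\vect M\circ\K_\gamma$. Write $\vect M=\sum_{\vect v}\vect v\vect v^*$ as a finite sum. Then
$$
Q(P)=\sum_{\vect v}\E|F_{\vect v}(\vect\xi)|^2,\qquad
F_{\vect v}(\vect\xi)=\sum_Ab_Av_A\vect\xi^A.
$$
Since $\sum_{\vect v}|v_A|^2=M_{A,A}\ge1$, the first inequality in \eqref{eq:signs} gives $Q(P)\ge\mu\|\vect b\|^2$. Hence
\begin{equation}\label{eq:positive}
0<Q(P)\le2Q_0(P)\qquad\text{for all }P\ne0.
\end{equation}
The polynomial $P_S=\vect w^S\partial_SP$ keeps the terms of $P$ with $A\supset S$. Replacing $P$ by $P_S$ replaces $F_{\vect v}$ by $\vect\xi^S\partial_SF_{\vect v}$, and $|\vect\xi^S|=1$. So \eqref{eq:signs} also gives $\sum_{|S|=l}Q(P_S)\le\binom Llt^{-l}Q(P)$. Moreover,
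$$
Q(P_S)\ge\E|\partial_SP(\vect\omega)|^2\ge\E|\partial_SP(\vect m)|^2,
$$
by $|\omega_i|=1$, multilinearity and Jensen's inequality given $\x$. Therefore
\begin{equation}\label{eq:markov}
\sum_{|S|=l}\E|\partial_SP(\vect m)|^2\le2\binom Llt^{-l}\,Q_0(P)\qquad\text{for all }l\ge0.
\end{equation}

\emph{Step 3: a polynomial with zeros of high order.}
To each center $\x^*$ of the covering, associate the point $\vect w^*$ with entries $e^{\ii(\phi+sx_i^*)}$. By \eqref{eq:count}, there is a polynomial $P\ne0$ such that $\partial_SP(\vect w^*)=0$ for all these points and all $|S|<j$.

From now on, $\vect w^*$ corresponds to a center nearest to $\x$, and $\vect\Delta=\vect m-\vect w^*$. By \eqref{eq:m}, we have $\|\vect\Delta\|\le\Delta_0:=\sqrt n(|s|d+\nu_1)$. The univariate polynomial
$$
U(\zeta)=P\big(\vect w^*+\zeta(\vect\omega-\vect w^*)\big)
=P\big(\vect m+(\zeta-1)\vect\Delta+\zeta(\vect\omega-\vect m)\big)
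$$
vanishes to order at least $j$ at $0$, and $U(1)=P(\vect\omega)$. Applying Cauchy--Schwarz to its coefficients, and then Parseval's identity on the circle of radius $e$, gives
\begin{equation}\label{eq:schwarz}
Q_0(P)=\E|U(1)|^2\le\frac{e^{-2j}}{1-e^{-2}}\ \max_{|\zeta|=e}\E|U(\zeta)|^2.
\end{equation}

Fix $|\zeta|=e$. The Taylor expansion at $\vect m$ reads $U(\zeta)=\sum_{h,l\ge0}U_{h,l}$, where
$$
U_{h,l}=\zeta^h(\zeta-1)^l\sum_{|S|=h}(\vect\omega-\vect m)^S
\sum_{|T|=l,\ T\cap S=\emptyset}\partial_{S\cup T}P(\vect m)\prod_{i\in T}\Delta_i.
$$
Given $\x$, the variables $(\vect\omega-\vect m)^S$ are orthogonal, with second moments at most $(2\nu_1)^{|S|}$. We also have $\sum_{|T|=l}\prod_{i\in T}|\Delta_i|^2\le\Delta_0^{2l}/l!$, $|\zeta-1|\le4$ and $2e^2\le15$. Cauchy--Schwarz in $T$ and \eqref{eq:markov} now yield
\begin{align*}
\E|U_{h,l}|^2
&\le(15\nu_1)^h\,\frac{(4\Delta_0)^{2l}}{l!}\binom{h+l}{l}\cdot2\binom L{h+l}t^{-h-l}\,Q_0(P)\\
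&\le2Q_0(P)\,\frac{(15\nu_1L/t)^h}{h!}\left(\frac{(4\Delta_0\sqrt{L/t})^l}{l!}\right)^2.
\end{align*}
We sum over $l$ with the triangle inequality in $L^2$, and over $h$ by orthogonality. By \eqref{eq:small},
$$
\E|U(\zeta)|^2\le2Q_0(P)\exp\Big(15\nu_1L/t+8\Delta_0\sqrt{L/t}\Big)\le2e^jQ_0(P).
$$
Since $j\ge1$, \eqref{eq:schwarz} gives $Q_0(P)\le\frac{2}{e(1-e^{-2})}Q_0(P)\le0.86\,Q_0(P)$. This contradicts \eqref{eq:positive}.
\end{proof}

\subsection{From the test to the loss}

\begin{lemma}\label{lem:kernel}
Let the noise satisfy either assumption of Theorem~\ref{thm:sure}, with total variation distance at most $\tau^2$ in the second case. Let $\theta\le1/2$, and suppose that $|\hat\chi(a,s)^2-\chi(a,s)^2|\le Ct$ at all grid points. Then $\|\lambda\|_2\le C\theta^{-11}$, and the left side of \eqref{eq:unbiased} is at most $C\theta$.
\end{lemma}

\begin{proof}
We have $|\varphi|\le1$, $|\varphi'|\le\sqrt B$ and $|\varphi''|\le B$. In particular, $\varphi(s+\tau)=\varphi(s)+\ii\tau\psi(s)+O(\tau^2)$. Therefore
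\begin{align*}
\chi(\tau,s)^2-\chi(0,s)^2&=2\tau\,\mathrm{Re}(\psi\bar\varphi)(s)+O(\tau^2),\\
\chi(0,s+\tau)^2-\chi(0,s)^2&=-2\tau\,\mathrm{Im}(\psi\bar\varphi)(s)+O(\tau^2).
\end{align*}
It follows that $|\hat\Gamma-\psi\bar\varphi|+|\hat\Psi-|\varphi|^2|\le C(t/\tau+\tau)\le C\theta^{23}$ on $[0,\Omega)$. Plancherel's identity gives $\|\lambda\|_2\le C\sqrt\Omega/\beta=C\theta^{-11}$. We also obtain
\begin{equation}\label{eq:multiplier}
\left|\frac{\hat\Gamma\varphi}{\hat\Psi+\beta}-\psi\right|
\le\frac{C\theta^{23}}{\beta^2}+\frac{\beta|\varphi'|}{|\varphi|^2+\beta}.
\end{equation}
The last term need not be small near a zero of $\varphi$, but it is small in $L^2$. Indeed, if $w$ is the real or the imaginary part of $\varphi$, integration by parts gives
$$
\int_0^\Omega\frac{\beta^2(w')^2}{(|\varphi|^2+\beta)^2}
\le\int_0^\Omega\frac{\beta(w')^2}{w^2+\beta}
=\sqrt\beta\int_0^\Omega w'\Big(\arctan\frac w{\sqrt\beta}\Big)'
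\le C\Omega\sqrt\beta.
$$
Let $k_\Omega(u)=(1-\cos\Omega u)/(\pi\Omega u^2)$ be the Fej\'er kernel, whose Fourier transform is $(1-|s|/\Omega)_+$. By \eqref{eq:multiplier} and Plancherel's identity,
\begin{equation}\label{eq:low}
\|\lambda*q-k_\Omega*g\|_2\le C\sqrt\Omega\,(\theta^3+\beta^{1/4})\le C\theta^{3/2}.
\end{equation}

For $|h|\le1$, Cauchy--Schwarz gives
$$
\|g(\cdot-h)-g\|_1\le|h|+\int|u|\,|q(u-h)-q(u)|\,du\le|h|+\sqrt{(2B+1)B|h|}.
$$
Since $\|g\|_1\le\sqrt B$, the left side is at most $C\sqrt{|h|}$ for every $h$. Hence
\begin{equation}\label{eq:high}
\|k_\Omega*g-g\|_1\le C\int\sqrt{|h|}\,k_\Omega(h)\,dh\le C\Omega^{-1/2}=C\theta.
\end{equation}

Suppose first that the noise is iid, and condition on $\x$ and $\y_{-i}$. The $i$th integral in \eqref{eq:loss} and the variable $\epsilon_if_i(\y)$ have conditional expectations
$$
\int_{-V}^Vf_i(v,\y_{-i})(\lambda*q)(v-x_i)\,dv
\qquad\text{and}\qquad
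\int_\R f_i(v,\y_{-i})\,g(v-x_i)\,dv.
$$
As $f_i$ and $x_i$ lie in $[0,1]$, \eqref{eq:low} and \eqref{eq:high} show that these differ by at most
$$
C\sqrt{2V}\,\theta^{3/2}+C\theta+\int_{|u|\ge V-1}|g(u)|\,du\le C\theta+\frac B{V-1}\le C\theta.
$$
The claim follows from \eqref{eq:expand}.

In the second case, \eqref{eq:expand} still holds because $\E\{\noise|\x\}=\vect0$. Replacing the conditional law of $\epsilon_i$ by $q$ changes the first conditional expectation by at most $C\tau^2\sqrt V\|\lambda\|_2$. By Cauchy--Schwarz and the variance bounds, it changes the second by at most $C\tau$. Both changes are at most $C\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sure}]
We take $C_0$ large, so that $\theta$ is as small as needed below. Since $\delta\le1/2$, we can then choose the constant of the theorem so that the distortion is $d\le\theta^{62}$ and the total variation distance is at most $\tau^2$. Lemma~\ref{lem:degree} and $\theta\le H/n$ give $n/L\le\theta^{-2}$, and hence $D\le\theta^{-3L}$.

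Fix a grid point $(a,s)$. Let $W_i=1+\sin(ay_i)$ and $\pi_i=\E\{W_i|\x\}$. Using $|\sin u-u|\le u^2$, and $0\le W_i\le2$ to replace the conditional noise law by $q$, we find
$$
\pi_i=1+ax_i+O(\tau^2),\qquad
\E\{W_ie^{\ii sy_i}|\x\}=e^{\ii sx_i}\big((1+ax_i)\varphi(s)+a\psi(s)\big)+O(\tau^2).
$$
Thus $z_i=\E\{W_ie^{\ii sy_i}|\x\}/\pi_i$ satisfies $|z_i-z_0e^{\ii sx_i}|\le\nu$, with $z_0=\varphi(s)+a\psi(s)$ and $\nu=C\tau^2\le t$.

Let $g_0=\E\prod_i\pi_i$. By conditional independence, $\G(a,s)=g_0\G^0$, where $\G^0$ is the matrix of Lemma~\ref{lem:test} for the law $p_{\x}$ reweighted by $\prod_i\pi_i/g_0$. Reweighting preserves compressibility. Since $\E\{W_i^2|\x\}\le1+C\tau$ and $n\tau\le\theta^{90}L$, we have
$$
g_0\ge e^{-L},\qquad \E\prod_iW_i^2\le e^L.
$$
The second bound gives $\E\|\hat{\G}-\G\|_F^2\le D^2e^L/N$. There are at most $\theta^{-95}$ grid points. By Markov's inequality, outside an event of probability at most $\theta^{-CL}/N$, all of them satisfy $\|\hat{\G}-\G\|_F\le\kappa t^{2L}$. This probability is at most $\delta$, by Lemma~\ref{lem:degree} and the assumption on $N$. Outside that event,
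\begin{equation}\label{eq:perturb}
\|(\hat{\G}-\G)\circ\K_{1/r}\|_{\mathrm{op}}\le\kappa\qquad\text{for all }t\le r\le1.
\end{equation}

Write $\chi=|z_0|$. By Lemma~\ref{lem:test}(a) and \eqref{eq:perturb}, every grid value $r\ge\chi+\nu$ passes the test \eqref{eq:test}. As $r=1$ always passes, we get $\hat\chi\le\chi+2t$. If $\chi<\sqrt t$, this already implies $|\hat\chi^2-\chi^2|\le Ct$.

If $\chi\ge\sqrt t$, then $\nu_1\le C\theta^{126}$. The left side of \eqref{eq:small} is then at most
$$
C\theta^{11}+8\theta^{-59}(\theta^{60}+C\theta^{126})\le C\theta\le j/L.
$$
By \eqref{eq:perturb} and $2\kappa/g_0\le\mu/2$, any $r$ that passes the test satisfies $\G^0\circ\K_{1/r}+\frac\mu2\Id\succeq0$. Lemma~\ref{lem:test}(b) gives $\hat\chi>(1-t)\chi$, and again $|\hat\chi^2-\chi^2|\le Ct$. Lemma~\ref{lem:kernel} now bounds the left side of \eqref{eq:unbiased} by $C\theta\le\delta$.
\end{proof}

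\subsection{Upper bounds in Theorem~\ref{thm:minimax}}

\begin{lemma}\label{lem:class}
For $1\le k\le n/2$ and $0<\delta\le1/2$, there is a finite class $\mathcal F$ of maps $\R^n\to[0,1]^n$, depending only on $(n,k,B,\delta)$, such that
$$
\log|\mathcal F|\le(n/k)^{Ck}\delta^{-C}
\qquad\text{and}\qquad
\min_{f\in\mathcal F}\MSE(f)\le\MMSE+C\delta
$$
for every $p_{\x}\in\mathcal P_k$ and $q\in\mathcal Q_B$.
\end{lemma}

\begin{proof}
Let $q_{\x}(\y)=\prod_iq(y_i-x_i)$, $p=\E_{\x}q_{\x}$ and $T_i=\E_{\x}[x_iq_{\x}]$. The posterior mean is $f_i=T_i/p$, with the convention $0/0=0$. For a second model, marked with tildes, we have $p\,|f_i-\tilde f_i|\le|T_i-\tilde T_i|+|p-\tilde p|$. As $|f_i-\tilde f_i|\le1$, the excess error of $\tilde f$ in the first model is at most
\begin{equation}\label{eq:stable}
\|p-\tilde p\|_1+\frac1n\sum_i\|T_i-\tilde T_i\|_1.
\end{equation}
It suffices to approximate every model in this sense by a member of a finite family.

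Let $h=k/n$, and cover the support of $p_{\x}$ at distortion $d=h^{3/2}/2$. A signal differs from its center by more than $h/2$ in at most $k$ coordinates. So the support is covered by at most $d^{-k}\binom nk\lceil n/k\rceil^k\le(n/k)^{Ck}$ cubes of side $h$.

Choose the right-continuous version of $q$, and let $|dq|$ be its variation measure. For $0\le u\le h$ we have $q(v-u)\le q(v)+|dq|((v-h,v])$, and the right side has integral at most $1+Bh$. Multiplying over coordinates and summing over cubes gives a function $\bar q$ with $q_{\x}\le\bar q$ for all $\x$ in the support, and
$$
\int\bar q\le Z:=(n/k)^{Ck}e^{Bk}.
$$

Replace $p_{\x}$ by the empirical measure of $m=\lceil Z/\delta^2\rceil$ independent draws. At each $\y$, the variances of $\tilde p$ and $\tilde T_i$ are at most $\bar qp/m$. The expectation of \eqref{eq:stable} is therefore at most $2\int\sqrt{\bar qp/m}\le2\delta$. Fix draws for which this bound holds.

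Finally, round the atoms to a grid of mesh at most $\delta/(nB)$ in $[0,1]^n$, and replace $q$ by a member of a $(\delta/n)$-net of $\mathcal Q_B$ in $L^1$. This adds at most $C\delta$ to \eqref{eq:stable}. The net can be chosen with logarithmic size at most $(n/\delta)^C$. To see this, truncate $q$ to $|u|\le Cn/\delta$, average it on intervals of length $\delta/(Cn)$, round the heights, and keep one density for each resulting step function.

Let $\mathcal F$ consist of the posterior means of all these models. Then $\log|\mathcal F|\le mn\log(Cn/\delta)+(n/\delta)^C$. The claim follows because $n\le(n/k)^{k}$.
\end{proof}

Let $\lambda$ be a fixed kernel that satisfies \eqref{eq:unbiased}, with $V$ and $\|\lambda\|_2$ at most $\delta^{-C}$. We minimize the empirical loss \eqref{eq:loss} over $\mathcal F$ on $N'$ fresh images. After removing $\|\y\|^2/n$, which does not depend on $f$, the only unbounded term is $-\frac2n\sum_if_i(\y)y_i$. Clipping the factor $y_i$ to $[-1/\delta,1/\delta]$ changes this term by at most $\frac2n\sum_i(|y_i|-1/\delta)_+$. This bound is uniform in $f$ and has expectation at most $C\delta$.

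The clipped loss is bounded by $\delta^{-C}$. By Hoeffding's maximal inequality, the empirical minimizer has expected excess error at most
\begin{equation}\label{eq:erm}
C\delta+\delta^{-C}\sqrt{\log(2|\mathcal F|)/N'}\ \le\ C\delta
\qquad\text{if}\quad \log N'\ge C\big(k\log(n/k)+\ell\big).
\end{equation}
Below, we remove the factor $C$ by running the procedure at accuracy $\delta/C$, which changes only the constants.

If $q$ is known, we take $\hat\chi=\chi$ in Lemma~\ref{lem:kernel}. If the clean images are known, we minimize the supervised loss over $\mathcal F$. In both cases we obtain the upper bound in (iii).

For (ii), apply Theorem~\ref{thm:sure} to half of the data, with $R=1/2$ and $H=Ck\log_2(1/\delta)$. Every $p_{\x}\in\mathcal P_k$ is $(H,\delta^C)$-compressible, and $\delta\le k/n\le H/n$. Put $\rho=n/(k\ell)\ge1/c$. For small $c$ we have $H\le n/2$, $\log(en/H)\ge\frac12\log\rho$, and
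\begin{equation}\label{eq:rho}
\log\rho\le\log(n/k)\le\ell.
\end{equation}
So the calibration needs at most $\exp(Ck\ell^2/\log\rho)$ images. By \eqref{eq:rho}, the same number suffices for \eqref{eq:erm}. A failed calibration contributes at most $\delta$ to the expected excess error. This proves the upper bound in (ii).

The upper bound in (i) follows by taking $\delta=e^{-cn/k}$ when $n/k$ is large enough that this is at most $k/n$. For the remaining bounded values of $n/k$, the constant denoiser $\x_0$ has risk at most $1/4$, and we decrease $c$.\qed

\subsection{Lower bounds}

Consider two models with measurement densities $p_0,p_1$ and posterior means $f^0,f^1$, and let
$$
J=\frac1n\int\|f^1-f^0\|^2\min\{p_0,p_1\}.
$$
The two excess errors of any denoiser add up to at least $J/2$. Integrating over the common part of the two dataset distributions shows that any learner has expected excess error at least
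\begin{equation}\label{eq:lecam}
\tfrac14\big(1-N\TV(p_0,p_1)\big)J
\end{equation}
in one of the models.

\begin{lemma}\label{lem:two}
Let $0<\alpha\le1/2$. In model $0$, let $\x=\x_0$ with noise $q_\alpha$. In model $1$, let $\x=\x_0+\alpha\vect\xi$ with noise $q_0$, where $\vect\xi$ is any random sign vector. If $\TV(p_0,p_1)\le\min\{\alpha^4,1/(2N)\}$, then every learner has expected excess error at least $\alpha^4/16$ in one of the models.
\end{lemma}

\begin{proof}
In model $1$, we have $\E(f^1_i-\frac12)(y_i-\frac12)=\E(x_i-\frac12)(y_i-\frac12)=\alpha^2$. Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\E(f_i^1-\tfrac12)^2\ge\frac{\alpha^4}{1+\alpha^2}.
\end{equation}
Since $f^0=\x_0$ and $|f_i^1-\frac12|\le\frac12$, we get $J\ge\frac45\alpha^4-\frac14\TV(p_0,p_1)\ge\alpha^4/2$. Now apply \eqref{eq:lecam}.
\end{proof}

If $\vect\xi$ takes at most $\alpha^{-k}$ values, then the law of $\x_0+\alpha\vect\xi$ is in $\mathcal P_k$. Indeed, one ball covers its support when $d\ge\alpha$, and $\alpha^{-k}\le d^{-k}$ balls do so when $d<\alpha$.

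\begin{proof}[Proof of Proposition~\ref{prop:sharp} and of the lower bound in Theorem~\ref{thm:minimax}(i)]
If $\vect\xi$ is uniform, then $p_0=p_1$, and Lemma~\ref{lem:two} gives Proposition~\ref{prop:sharp}(i). Taking $\alpha=2^{-n/k}$ gives $\mathcal E_N\ge16^{-1-n/k}$.

For Proposition~\ref{prop:sharp}(ii), let the last $n-k$ pixels be equal to $1$, with noise $q_0$. The first $k$ pixels are either independent and uniform on $\{0,\frac12\}$ with noise $q_0$, or equal to $\frac14$ with noise $q_{1/4}$. Both signal laws are in $\mathcal P_k$. In each model, the noise law is a function of the position, and also of the clean value. The two measurement distributions agree. The computation in \eqref{eq:cs} with $\alpha=\frac14$ gives $J\ge k/(272n)$, and \eqref{eq:lecam} concludes the proof.
\end{proof}

In the rest of the proof, $e^{-cn/k}\le\delta\le k/n\le1/2$. By taking $c$ small, we may assume that $n/k$, $\ell$ and $\rho=n/(k\ell)$ exceed any given constant.

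\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}(iii)]
Let $\alpha=(k/n)^{1/4}$ and $m=\lfloor\alpha^{-k}\rfloor$. Draw $m$ codewords independently and uniformly from $\x_0+\{\pm\alpha\}^n$. Let $p_{\x}$ select a uniformly random codeword, and let the noise be $q_0$. Then $p_{\x}\in\mathcal P_k$.

Suppose that $N\le m/2$, and reveal the indices and clean values of the training signals to the learner. With probability at least $1/2$, the index of the test signal is new. In that case, the test signal is uniform on the hypercube and independent of the training data. Its error per pixel is then at least
$$
\alpha^2\big(1-\E\tanh^2(\alpha(y_1-\tfrac12))\big)\ge\alpha^2(1-2\alpha^2)\ge\alpha^2/2.
$$
So the risk of any learner, averaged over the codebook, is at least $\alpha^2/4$.

On the other hand, the codeword $\hat{\x}$ nearest to $\y$ satisfies $\|\hat{\x}-\x\|^2\le2\langle\noise,\hat{\x}-\x\rangle$. Hence $\|\hat{\x}-\x\|$ is at most twice the largest absolute value of $m$ standard Gaussian variables. For every codebook, this gives $\MMSE\le C\log(2m)/n\le C\alpha^4\log(1/\alpha)$.

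For large $n/k$, the average excess error therefore exceeds $\alpha^4=k/n\ge\delta$. Thus $N_0(\delta)>m/2$, and $\log(m/2)\ge\frac18k\log(n/k)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}(ii)]
If $\ell\le256\log(n/k)$, then $\rho\ge\sqrt{n/k}$, and so $k\ell^2/\log\rho\le Ck\log(n/k)$. In this case the claim follows from (iii), since $N(\delta)\ge N_0(\delta)$.

Otherwise, set $\alpha=3\delta^{1/4}$ and $u=k\ell/(32\log\rho)$. By \eqref{eq:rho}, $u\ge8k$. Let $l_0$ be the largest integer with $\binom n{\le l_0}\le\alpha^{-k}$. We have $l_0<n$ because $\alpha^{-k}<2^n$. Then
$$
(l_0+1)\log\frac{en}{l_0+1}>k\log\frac1\alpha\ge\frac{k\ell}8
\ge u\log(32e\rho\log\rho)=u\log\frac{en}u.
$$
Since $v\mapsto v\log(en/v)$ is increasing on $(0,n]$, it follows that $l_0+1>u$.

The origin is in the convex hull of the vectors $(\vect\xi^A)_{1\le|A|\le l_0}$, $\vect\xi\in\{\pm1\}^n$. By Carath\'eodory's theorem, there is a random sign vector $\vect\xi$ with at most $\binom n{\le l_0}\le\alpha^{-k}$ values such that $\E\,\vect\xi^A=0$ for $1\le|A|\le l_0$. We use it in Lemma~\ref{lem:two}. The likelihood ratio is
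$$
\frac{p_1}{p_0}(\y)=\E_{\vect\xi}\prod_{i=1}^n\Big(1+\xi_i\tanh\big(\alpha(y_i-\tfrac12)\big)\Big).
$$
Under $p_0$, the hyperbolic tangents are independent and centered, with variance at most $2\alpha^2=18\sqrt\delta$. Expanding the product and using orthogonality gives
$$
\int\frac{(p_1-p_0)^2}{p_0}\le\sum_{l>u}\binom nl(18\sqrt\delta)^l
\le\sum_{l>u}\Big(\frac{18e\,n\sqrt\delta}{8k}\Big)^l\le2\delta^{u/4},
$$
where the last step uses $n/k\le\delta^{-1/256}$ and the fact that $\delta$ is small. Hence $\TV(p_0,p_1)\le\delta^{u/8}\le\alpha^4$.

Since $\alpha^4/16>\delta$, Lemma~\ref{lem:two} shows that $N(\delta)>\frac12\delta^{-u/8}$. Therefore
$$
\log N(\delta)\ge\frac{u\ell}{16}=\frac{k\ell^2}{512\log\rho}.\qedhere
$$
\end{proof}

\end{document}
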